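\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb,babel,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dto}{\xrightarrow{\ \mathrm{d}\ }}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Balance of Power in a Two-Tier Voting System\\ with Hostile Mean-Field Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the hostile world of Kirsch and Toth, a mean-field voting model in which any two groups are negatively coupled, under strong coupling and for groups of unequal size. If the number $M$ of groups is fixed and the population diverges, then for almost all relative sizes the council splits into two permanent blocs.

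\noindent We then let $M$ grow, with group sizes of a common order $n\gg M$ drawn independently from a sufficiently regular density. The coalitions which form are those that balance the square roots of the populations. They change from vote to vote if $n\ll4^M$ and freeze if $n\gg4^M$. For $n\ll4^M/M^4$, the weights which minimise the democracy deficit are, to leading order, proportional to the population minus an explicit multiple of its square root. In the same range we find the best non-negative weights. For all $n\gg M$, we compute the limiting probability, averaged over the sizes, that a council weighted by the $p$-th powers of the populations contradicts the popular vote. It equals $1/2$ for Penrose's square root weights and exceeds $1/2$ whenever $p<1/2$.
\end{abstract}

Keywords: two-tier voting systems, mean-field models, democracy deficit, referendum paradox, number partitioning

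2020 Mathematics Subject Classification: 91B12, 82B20, 82B44, 60F05

\section{Introduction}

This article is concerned with two-tier voting systems whose members are hostile to one another. A population is divided into $M$ groups of sizes $N_1,\ldots,N_M$. Every group decides a yes-no question by simple majority, its delegate carries that decision to a council, and the council takes a weighted vote. The weights should keep the council close to the outcome of a referendum. The mean squared difference between the two is called the democracy deficit.

For independent voters, the classical prescription is to take weights proportional to $\sqrt{N_\lambda}$ (Penrose \cite{Pen}, Felsenthal and Machover \cite{FM}). Kirsch \cite{Kir} introduced the mean-field model (MFM) into this problem. When the groups are independent, the optimal weights grow like $\sqrt{N_\lambda}$ if the voters within a group are weakly coupled and like $N_\lambda$ if they are strongly coupled. Dependence between groups was studied in \cite{KL,KTb} and, for the MFM, by Kirsch and Toth \cite{KT}.

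One of the scenarios in \cite{KT} is the `hostile world', where voters tend to agree with their own group and to disagree with every other group. Under strong coupling, Kirsch and Toth treat groups of equal size. They find that the council divides as evenly as it can, with all such divisions equally likely, so that no alliance lasts. We ask what becomes of this picture when the groups differ in size. Who sides with whom, and which weights should the groups receive?

For a fixed number of groups, the shifting coalitions turn out to be exceptional: for almost all relative sizes, two permanent blocs emerge as the population diverges. Our main results show that shifting coalitions return as soon as the number of groups is logarithmic in their size. We let $M\to\infty$ and draw sizes of a common order $n\gg M$ independently from a density of bounded variation. In this setting we prove the following.
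\begin{enumerate}
\item The two sides of the council balance their sums of $\sqrt{N_\lambda}$. The coalitions shift if $n\ll4^M$. If $n\gg4^M$, the best balanced division prevails with probability tending to one.
\item If $n\ll4^M/M^4$, the optimal weights are to leading order proportional to
\[
N_\lambda-\theta\,\eta\sqrt{N_\lambda},
\]
where $\eta$ is the average of the $\sqrt{N_\nu}$ and $\theta\in(0,1)$ is an explicit function of the couplings.
\item On either side of the threshold, and on average over the sizes, a council with square root weights contradicts the referendum with limiting probability $1/2$. Weights $N_\lambda^p$ with $p<1/2$, equal weights included, do worse than tossing a coin.
\end{enumerate}

Dividing given numbers into two sets with nearly equal sums is the number partitioning problem. Its random version has a phase transition, analysed by Mertens \cite{Mer} and established by Borgs, Chayes, and Pittel \cite{BCP}. The smallest discrepancies converge to a Poisson process \cite{BCP,BCMN}, and partitions with prescribed cardinalities were studied in \cite{BCMP}. Our threshold $4^M$ is the voting counterpart of this transition, and our counting argument follows the Fourier method of these papers. The voting problem requires three further ingredients. We reduce the MFM to a partitioning problem uniformly in $M$ and $n$. We determine the correlation matrix of the well balanced partitions in operator norm. Finally, we extend the Poisson limit so that it records the population and the weight on each side.

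Spin models of alliance formation, with one spin for each state, go back to Axelrod and Bennett \cite{AB} and Galam \cite{Gal}. For the strongly coupled multi-group MFM, Kn\"opfel, L\"owe, Schubert, and Sinulis \cite{KLSS} showed that there are exactly two limit points for a class of two-group models, and for certain positive couplings with equal sizes. The general case is left open in \cite{KT}. Theorem \ref{thm:fixed} below settles it for every irreducible coupling matrix and almost all relative sizes.

Section \ref{sec:def} contains the definitions. We describe the coalitions in Section \ref{sec:coal}, the optimal weights in Section \ref{sec:weights}, and the conflicts between council and referendum in Section \ref{sec:paradox}. Section \ref{sec:concl} is a short conclusion. All proofs are given in the Appendix.

\section{Basic Concepts}\label{sec:def}

\subsection{Voting System and Democracy Deficit}

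Let $M\geq2$ and $N=N_1+\cdots+N_M$. We take the $N_\lambda$ to be odd, so that no group is tied. Voter $i$ of group $\lambda$ casts a vote $X_{\lambda i}\in\{-1,1\}$. The voting margins are $S_\lambda=\sum_iX_{\lambda i}$ and $S=\sum_\lambda S_\lambda$, and the delegate of group $\lambda$ votes $\chi_\lambda=\sgn S_\lambda$. We call the possible values $\sigma\in\{-1,1\}^M$ of $\chi=(\chi_1,\ldots,\chi_M)$ \emph{coalitions}.

Given a positive semi-definite coupling matrix $\bJ=(J_{\lambda\nu})$, the MFM is the measure $\IP$ under which a voting configuration has probability proportional to
\[
\exp\Bigg(\frac12\sum_{\lambda,\nu=1}^MJ_{\lambda\nu}\frac{S_\lambda}{\sqrt{N_\lambda}}\frac{S_\nu}{\sqrt{N_\nu}}\Bigg).
\]
The model is in the \emph{strong coupling regime} if $\bJ$ has an eigenvalue larger than $1$.

\begin{defn}
The \emph{democracy deficit} of the weights $w\in\IR^M$ is
\[
\Delta(w):=\IE\big[(S-\langle w,\chi\rangle)^2\big].
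\]
Its minimiser $\hat w$ is the vector of \emph{optimal weights}, and $\Delta_{\min}:=\Delta(\hat w)$.
\end{defn}

Since every coalition has positive probability, $\Delta$ is strictly convex and $\hat w$ is unique. Throughout, $\hat w$ means the exact minimiser for the finite population.

\subsection{Hostile World}

In the hostile world, $J_{\lambda\lambda}=J_0>0$ and $J_{\lambda\nu}=\bar J<0$ for $\lambda\neq\nu$. We use the parameters
\[
\beta:=J_0-\bar J,\qquad\gamma:=-M\bar J.
\]
The eigenvalues of $\bJ$ are $\beta$ and $\beta-\gamma$. The strongly coupled hostile worlds are therefore those with $\beta>1$ and $0<\gamma\leq\beta$. Let $m$ be the positive solution of $m=\tanh(\beta m)$, and set
\[
v:=\frac{1-m^2}{1-\beta(1-m^2)},\qquad\theta:=\frac{\gamma v}{1+\gamma v},\qquad s^2:=\frac{v}{\theta m^2},\qquad g(t):=e^{-t^2/(2s^2)}.
\]
In an isolated group with coupling $\beta$, the absolute margin has mean close to $mN_\lambda$ and variance close to $vN_\lambda$. The number $\theta$ will turn out to be the fraction of an imbalance between the two sides which the voters offset by adjusting their majorities.

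\subsection{Group Sizes}

Let $a,a_1,a_2,\ldots$ be independent random variables with a common density $f$ of bounded variation. We assume that $f$ has compact support in $(0,\infty)$, with smallest point $a_-$ and largest point $a_+$. Probabilities and expectations for these variables are written $\sP$ and $\sE$, and we normalise $\sE a^2=1$.

\begin{defn}\label{def:limit}
In the \emph{many-group limit} of the hostile world, $\beta>1$, $\gamma\in(0,\beta]$, and $f$ are fixed, $M\to\infty$, and $n=n_M$ is any sequence with $n/M\to\infty$. The size $N_\lambda$ is the odd integer nearest to $na_\lambda^2$.
\end{defn}

The sizes are drawn once, and $\IP$ describes the votes given the sizes. Limits and the symbols $o$ and $O$ for quantities which depend on the sizes are understood in $\sP$-probability, unless we say otherwise. We write $x\approx y$ for $x/y\to1$ and $\dto$ for convergence in distribution. We also set
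\[
r:=\sE a,\qquad\eta:=\frac1M\sum_{\lambda=1}^M\sqrt{N_\lambda},\qquad K:=\frac{2^M}{\sqrt{2\pi n}}.
\]

\section{Coalitions in the Strong Coupling Regime}\label{sec:coal}

\subsection{A Fixed Number of Groups}

We begin with the limit considered in \cite{KT}, where $M$ is fixed, $N\to\infty$, and $N_\lambda/N\to\alpha_\lambda>0$. Call $\bJ$ \emph{irreducible} if the graph formed by its non-zero off-diagonal entries is connected.

\begin{thm}\label{thm:fixed}
Let $\bJ$ be any irreducible coupling matrix in the strong coupling regime. For Lebesgue-almost every $\alpha$ in the simplex, there is a vector $u\in(-1,1)^M$ with no zero coordinate such that
\[
\Big(\frac{S_1}{N_1},\ldots,\frac{S_M}{N_M}\Big)\dto\frac12(\delta_u+\delta_{-u}).
\]
In the hostile world, $u$ has coordinates of both signs.
\end{thm}
\begin{proof}See Section \ref{app:fixed}.\end{proof}

So the council of a generic hostile world behaves like that of the `split world' of \cite{KT}, although its coupling matrix does not single out any clusters. The theorem does not identify the two blocs, nor does it say how large the population must be for them to appear. We can answer both questions when there are many groups.

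\subsection{Many Groups}

\begin{defn}
The \emph{imbalance} of a coalition $\sigma$ is
\[
d_\sigma:=\frac1{\sqrt M}\sum_{\lambda=1}^M\sigma_\lambda\sqrt{N_\lambda}.
\]
We list the coalitions as $\pm\sigma^1,\pm\sigma^2,\ldots$ with $0\leq d_{\sigma^1}\leq d_{\sigma^2}\leq\cdots$.
\end{defn}

A uniformly chosen coalition has an imbalance of order $\sqrt n$. Let $\Pi_1<\Pi_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$.

\begin{thm}\label{thm:coal}
In the many-group limit, the following statements hold.
\begin{enumerate}
\item If $K\to\infty$, then the law of $d_\chi$ under $\IP$ converges to $\cN(0,s^2)$, and
\[
\max_\sigma\IP(\chi=\sigma)\approx\frac1{\sqrt{2\pi}\,sK},\qquad\IE(\chi_1\chi_2)\to0.
\]
\item If $K\to K_\infty\in(0,\infty)$, then, jointly for finitely many $j$,
\[
\IP(\chi=\pm\sigma^j)\dto\frac{g(\Pi_j/K_\infty)}{\sum_{i\geq1}g(\Pi_i/K_\infty)}.
\]
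\item If $K\to0$, then $\IP(\chi=\pm\sigma^1)\to1$. More precisely,
\[
K^2\ln\IP(\chi\neq\pm\sigma^1)\dto-\frac{\Pi_2^2-\Pi_1^2}{2s^2}.
\]
\end{enumerate}
\end{thm}
\begin{proof}See Section \ref{app:coal}.\end{proof}

The coalitions freeze when $n$ is of order $4^M$. Neither the order of this threshold nor the composition of the frozen blocs depends on $\beta$ or $\gamma$. Both sides of the threshold occur at familiar sizes: for $n=1.7\cdot10^7$, we have $K$ close to $0.006$ with six groups and close to $13\,000$ with twenty-seven.

\section{Optimal Weights}\label{sec:weights}

\subsection{Shifting Coalitions}

For $t\in\IR$, we define
\[
w_\lambda(t):=m\big(N_\lambda-t\,\eta\sqrt{N_\lambda}\big),\qquad D(t):=v\Big(1-\theta r^2+\frac{r^2}{\theta}(t-\theta)^2\Big).
\]

\begin{thm}\label{thm:weights}
In the many-group limit, suppose that $n=o(4^M/M^4)$, i.e.\ $K/M^2\to\infty$.
\begin{enumerate}
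\item The optimal weights satisfy
\begin{equation}\label{eq:law}
\hat w_\lambda=m\big(N_\lambda-\theta\,\eta\sqrt{N_\lambda}\big)+o(n)\quad\text{uniformly in }\lambda,
\end{equation}
and $\Delta_{\min}\approx v(1-\theta r^2)N$. Any weights $w$ with $\Delta(w)\approx\Delta_{\min}$ also satisfy \eqref{eq:law}.
\item For each fixed $t$, we have $\Delta(w(t))\approx D(t)N$.
\item Let $w^+$ minimise $\Delta$ among non-negative weights, and put $\theta_+:=\min\{\theta,a_-/r\}$. Then $w_\lambda^+=w_\lambda(\theta_+)+o(n)$ uniformly in $\lambda$, and $\Delta(w^+)\approx D(\theta_+)N$.
\end{enumerate}
\end{thm}
\begin{proof}See Section \ref{app:weights}.\end{proof}

Both terms in \eqref{eq:law} are of order $n$. The weight per inhabitant increases with the size of the group, which is the opposite of degressive proportionality. Under weak coupling, the hostile world has optimal weights of the form $\sqrt{N_\lambda}$ minus a constant \cite{KT}. Formula \eqref{eq:law} is an expression of that form multiplied by $\sqrt{N_\lambda}$.

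If $\theta r>a_-$, a positive fraction of the groups have negative optimal weights. For given $f$ and $\gamma\leq1$, this happens whenever $\beta$ is close enough to $1$, because $v\to\infty$ as $\beta\searrow1$. Kirsch and Toth point out that negative weights cannot be used in a political body. Part 3 says what to use instead: the square root term is reduced until the smallest group has weight zero, to leading order. This increases the deficit only by a bounded factor, since $D(\theta_+)\leq D(0)=v$.

\subsection{Frozen Coalitions}

Beyond the threshold, the deficit hardly depends on how the weight is shared within a bloc.

\begin{thm}\label{thm:frozen}
In the many-group limit, suppose that $n/(M4^M)\to\infty$. With $\sP$-probability tending to one, every $w\in[-N,N]^M$ with
\[
\langle w,\sigma^1\rangle=\IE(S\mid\chi=\sigma^1)
\]
satisfies $\Delta(w)\leq\Delta_{\min}+1/N$.
\end{thm}
\begin{proof}See Section \ref{app:weights}.\end{proof}

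\section{The Referendum Paradox}\label{sec:paradox}

A referendum paradox occurs when exactly one of $S$ and $\langle w,\chi\rangle$ is positive. With independent voters and many large groups of equal size and weight, its probability is about $0.2$ (see \cite{FLMR}). Let $\pi_M(p)$ be its probability under $\IP$ for the weights $w_\lambda=N_\lambda^p$, where $p\in\IR$.

Let $\tilde a$ have the density $x^2f(x)$. It describes the group of a randomly chosen citizen. We set
\[
\varrho_p:=\operatorname{Corr}\big(\tilde a,\tilde a^{2p-1}\big)\quad\text{for }p\neq\tfrac12,\qquad\varrho_{1/2}:=0.
\]

\begin{thm}\label{thm:paradox}
In the many-group limit, with no condition on $K$,
\[
\sE\,\pi_M(p)\to\frac1\pi\arccos\varrho_p.
\]
The limit is larger than $1/2$ for $p<1/2$, equal to $1/2$ for $p=1/2$, and smaller than $1/2$ for $p>1/2$. It vanishes for $p=1$. If $K\to\infty$, then $\pi_M(p)$ itself converges to this limit in $\sP$-probability.
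\end{thm}
\begin{proof}See Section \ref{app:paradox}.\end{proof}

Square root weights fail because they measure exactly the quantity which the coalitions balance. What is left of the council's margin is asymptotically independent of the popular vote.

To see why equal weights do worse, note that four groups of size $9k$ balance three groups of size $16k$. The side with more delegates has $36k$ inhabitants and the other side has $48k$. If $a^2$ is uniform on $[1/2,3/2]$, then $\varrho_0$ is about $-0.99$, and in the limit an equally weighted council contradicts the referendum about $95\%$ of the time. Since $1/x$ is nearly affine on a short interval, the limiting probability even approaches $1$ as $a_+/a_-\to1$.

\section{Conclusion}\label{sec:concl}

In a strongly coupled hostile world with many groups of random, comparable sizes, the square roots of the populations decide who sides with whom. For that very reason they are unsuitable as voting weights. When $n\ll4^M/M^4$, they enter the optimal weights with a negative sign.

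We have not determined the exact minimiser $\hat w$ outside the range of Theorem \ref{thm:weights}. Theorem \ref{thm:frozen} shows that little depends on it when $n\gg M4^M$. For given $n$, the gap between the two theorems consists of $O(\ln\ln n)$ values of $M$.

\appendix
\section{Appendix}

Let $I(u):=\frac{1+u}2\ln(1+u)+\frac{1-u}2\ln(1-u)$, so that $I'=\artanh$. The letters $c$ and $C$ denote positive constants which may change from line to line. They do not depend on $M$, $n$, the sizes, or the coalition.

\subsection{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

For $\alpha\in(0,\infty)^M$ and $u\in[-1,1]^M$, put $y_\lambda:=\sqrt{\alpha_\lambda}\,u_\lambda$ and
\[
\Phi_\alpha(u):=\sum_\lambda\alpha_\lambda I(u_\lambda)-\frac12\langle y,\bJ y\rangle.
\]
The vector $(S_\lambda/N_\lambda)_\lambda$ takes polynomially many values $u$. By Stirling's formula, their probabilities are proportional to $\exp(-N\Phi_\alpha(u)+o(N))$, uniformly in $u$. By symmetry, it suffices to show that for almost every $\alpha$ there are exactly two minimisers $\pm u$ and that no $u_\lambda$ vanishes. The minimisers do not change when $\alpha$ is rescaled, so we may work with Lebesgue measure on $(0,\infty)^M$.

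Minimisers lie in the interior because $I'(\pm1)=\pm\infty$. They therefore solve
\begin{equation}\label{eq:mf}
\sqrt{\alpha_\lambda}\,\artanh u_\lambda=(\bJ y)_\lambda,\qquad\lambda=1,\ldots,M.
\end{equation}
The origin is not a minimiser, since under strong coupling the Hessian there has a negative eigenvalue.

\emph{Step 1: for almost every $\alpha$, no non-zero solution of \eqref{eq:mf} has a zero coordinate.} Suppose a solution has support $B$, a non-empty proper subset of the groups. For $\lambda\in B$,
\[
\frac{\artanh|u_\lambda|}{|u_\lambda|}=\frac{(\bJ y)_\lambda}{y_\lambda},\qquad\alpha_\lambda=\frac{y_\lambda^2}{u_\lambda^2}.
\]
The map $x\mapsto\artanh(x)/x$ is a diffeomorphism from $(0,1)$ onto $(1,\infty)$. Hence $(\alpha_\lambda)_{\lambda\in B}$ is the image of $(y_\lambda)_{\lambda\in B}$ under a smooth map, defined on an open subset of $\IR^B$ and depending only on $\bJ$ and $B$. For $\nu\notin B$, we have $\sum_{\lambda\in B}J_{\nu\lambda}y_\lambda=0$, and by irreducibility one of these equations is non-trivial. So $(\alpha_\lambda)_{\lambda\in B}$ lies in a smooth image of part of a hyperplane, which is a null set. Fubini's theorem and a union over $B$ finish this step.

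\emph{Step 2: for almost every $\alpha$, all minimisers have the same absolute values $|u_\lambda|$.} We use the classical link between differentiability of the free energy and uniqueness. The function $G(\alpha):=\min_u\Phi_\alpha(u)$ is locally Lipschitz, hence differentiable almost everywhere. Let $u$ be a minimiser at a point of differentiability. Then $\alpha'\mapsto\Phi_{\alpha'}(u)$ touches $G$ from above at $\alpha$. Together with \eqref{eq:mf}, this gives
\[
\frac{\partial G}{\partial\alpha_\lambda}=I(u_\lambda)-\frac12u_\lambda\artanh u_\lambda=-\sum_{k\geq2}\frac{k-1}{2k(2k-1)}\,u_\lambda^{2k}.
\]
This expression, which also appears in \cite[Lemma 2.4]{KLSS}, is strictly decreasing in $|u_\lambda|$ and so determines $|u_\lambda|$.

\emph{Step 3.} Take $\alpha$ as in Steps 1 and 2, and let $u,u'$ be minimisers. Since $u'_\lambda=\pm u_\lambda$ for each $\lambda$ and $\artanh$ is odd, $(u+u')/2$ also solves \eqref{eq:mf}. By Step 1, either all or none of its coordinates vanish. Thus $u'=-u$ or $u'=u$.

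In the hostile world, $\langle y,\bJ y\rangle=\beta|y|^2-\frac\gamma M(\sum_\lambda y_\lambda)^2$. If all $u_\lambda$ had the same sign, reversing one of them would lower $\Phi_\alpha$.\qed

\subsection{From Voters to Coalitions}

We first need an estimate for one group.

\begin{lem}\label{lem:single}
Let $S$ be the margin of a single group of odd size $k$ with coupling $\beta>1$, and let $\Lambda_k(t):=\ln\IE\exp\big(t(|S|-mk)/\sqrt k\big)$. For all $t\in\IR$, with $C$ depending only on $\beta$,
\[
\Big|\Lambda_k(t)-\frac{vt^2}2\Big|\leq C\frac{|t|+|t|^3}{\sqrt k},\qquad\Lambda_k(t)\leq C\frac{|t|}{\sqrt k}+Ct^2.
\]
\end{lem}

\begin{proof}
We may assume that $k$ is large. Let $P_h$ be the measure on the configurations with $S>0$ whose weights are proportional to $\exp(\beta S^2/(2k)+hS)$, and let $E_h$ be its expectation. Put $I_h(u):=I(u)-\beta u^2/2-hu$.

On $[0,1]$, the function $I_0$ has the unique minimiser $m$, with $I_0''(m)=1/v>0$. So there is an $h_0>0$ such that, for $|h|\leq h_0$, the minimiser $m_h$ of $I_h$ satisfies
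\[
m_h=\tanh(\beta m_h+h)=m+vh+O(h^2),\qquad I_h(u)-I_h(m_h)\geq c(u-m_h)^2\quad\text{on }[0,1].
\]
The number of configurations with $S=ku$ is at most $2^ke^{-kI(u)}$, and it is of order $k^{-1/2}2^ke^{-kI(u)}$ for $u$ near $m$. Therefore $P_h(S=ku)\leq Ck^{-1/2}e^{-ck(u-m_h)^2}$. In particular, $E_h(S/k-m_h)^2\leq C/k$ and $P_h(S=1)\leq Ce^{-ck}$.

Let $S':=S-X_1$. Unless $S'=0$, which forces $S=1$, the conditional mean of $X_1$ given the other votes is $\tanh(\beta S'/k+h)$. Hence
\[
E_h(S/k)=E_h\tanh(\beta S/k+h)+O(1/k).
\]
Taylor expansion at $m_h$ gives $\big(1-\beta(1-m_h^2)\big)E_h(S/k-m_h)=O(1/k)$, and the first factor is bounded away from zero. With $h=t/\sqrt k$, we obtain
\[
\Lambda_k'(t)=\sqrt k\,\big(E_h(S/k)-m\big)=vt+O\big((1+t^2)/\sqrt k\big).
\]
Integration proves both claims for $|t|\leq h_0\sqrt k$. For larger $|t|$, they follow from $|\Lambda_k(t)|\leq|t|\sqrt k$.
\end{proof}

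From now on, we work in the many-group limit with $M$ large. Put $\ba:=(a_1,\ldots,a_M)$ and
\[
L:=\sqrt{n/M}\to\infty,\qquad T_\sigma:=L\langle\sigma,\ba\rangle,\qquad r_M:=\eta\sqrt{M/N}.
\]
Then $r_M\leq1$ and $r_M\to r$. Since $|\sqrt{N_\lambda}-\sqrt n\,a_\lambda|\leq C/\sqrt n$, we have
\begin{equation}\label{eq:round}
\max_\sigma|d_\sigma-T_\sigma|\leq C/L.
\end{equation}

Let $\IP_0$ be the MFM of independent groups, each with coupling $\beta$. Under $\IP_0$, the vector $\chi$ is uniformly distributed. The variables $\xi_\lambda:=(|S_\lambda|-mN_\lambda)/\sqrt{N_\lambda}$ are independent of each other and of $\chi$. Define
\[
U_\sigma:=\frac1{\sqrt M}\sum_\lambda\sigma_\lambda\xi_\lambda,\qquad V_\sigma:=\frac1{\sqrt N}\sum_\lambda\sigma_\lambda\sqrt{N_\lambda}\,\xi_\lambda,\qquad W_\sigma:=V_\sigma+\theta r_Mm\,d_\sigma.
\]
These definitions give the identities
\begin{equation}\label{eq:S}
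S=m\sum_\lambda N_\lambda\chi_\lambda+\sqrt N\,V_\chi=\langle w(\theta),\chi\rangle+\sqrt N\,W_\chi.
\end{equation}
The density of $\IP$ with respect to $\IP_0$ is proportional to $\exp(-\frac\gamma2(md_\chi+U_\chi)^2)$. If we set
\[
q_j(\sigma):=\sqrt{1+\gamma v}\;\IE_0\Big[W_\sigma^j\exp\Big(-\frac\gamma2(md_\sigma+U_\sigma)^2\Big)\Big],\qquad j=0,1,2,
\]
then $\IP(\chi=\sigma)$ is proportional to $q_0(\sigma)$, and $\IE(W_\chi^j\mid\chi=\sigma)=q_j(\sigma)/q_0(\sigma)$.

\begin{lem}\label{lem:reduce}
Let $\kappa_0:=1$, $\kappa_1:=0$, and $\kappa_2:=v(1-\theta r_M^2)$. The following statements hold for all $\ba\in[a_-,a_+]^M$ and all $\sigma$.
\begin{enumerate}
\item There is a deterministic sequence $\varepsilon_M\to0$ such that $|q_j(\sigma)-\kappa_jg(T_\sigma)|\leq\varepsilon_Me^{-cT_\sigma^2}$ for $j=0,1,2$.
\item Along any sequence with $|T_\sigma|\to\infty$ and $T_\sigma=o(\sqrt N)$, we have $\ln q_0(\sigma)\approx-T_\sigma^2/(2s^2)$.
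\item We have $q_0(\sigma)\geq e^{-C(1+T_\sigma^2)}$, and $\IP_0(|V_\sigma|>x)\leq Ce^{-cx^2}$ for $x>0$.
\end{enumerate}
\end{lem}

\begin{proof}
We drop the index $\sigma$. Let $t,t'\in\IR$ and $\tau:=|t|+|t'|$. Summing the estimates of Lemma \ref{lem:single} over the groups yields
\begin{equation}\label{eq:mgf}
\ln\IE_0e^{tU+t'V}=\frac v2\big(t^2+2r_Mtt'+t'^2\big)+O\Big(\frac\tau L+\frac{\tau^3}{\sqrt N}\Big),
\end{equation}
and shows that the left-hand side is at most $C(1+\tau^2)$. So $U$ and $V$ have uniformly sub-Gaussian tails. Together with Jensen's inequality, this proves part 3.

For part 1, first consider a sequence along which $d$ and $r_M$ converge, say to $d_*$ and $r_*$. By \eqref{eq:mgf}, $(U,V)$ converges with all moments to a centred Gaussian pair with variances $v$ and correlation $r_*$. For this pair, the weight $\sqrt{1+\gamma v}\,e^{-\gamma(md_*+U)^2/2}$ has expectation $g(d_*)$. Under the law tilted by this weight, $U$ has distribution $\cN(-\theta md_*,v(1-\theta))$, and $V-r_*U$ is independent of $U$ with distribution $\cN(0,v(1-r_*^2))$. Thus $W$ is centred with variance $v(1-\theta r_*^2)$. By compactness and \eqref{eq:round}, $q_j-\kappa_jg(T)\to0$ uniformly for bounded $T$.

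For arbitrary $T$, the Cauchy--Schwarz inequality gives
\[
|q_j|\leq C(1+d^2)\Big(e^{-\gamma m^2d^2/4}+\IP_0\big(|U|>m|d|/2\big)\Big)^{1/2}\leq Ce^{-cT^2}.
\]
The same bound holds for $g(T)$. Part 1 follows after halving $c$.

For part 2, we may assume $d>0$. By \eqref{eq:mgf}, $d^{-2}\ln\IE_0e^{tdU}\to vt^2/2$ for every $t$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} shows that $U/d$ satisfies a large deviation principle with speed $d^2$ and rate $x^2/(2v)$. Varadhan's lemma \cite[Theorem 4.3.1]{DZ}, applied to a continuous function which is bounded above, gives
\[
\frac{\ln q_0}{d^2}\to-\min_x\Big(\frac\gamma2(m+x)^2+\frac{x^2}{2v}\Big)=-\frac1{2s^2}.\qedhere
\]
\end{proof}

\subsection{Counting Balanced Coalitions}

Fix $p\in\IR$. The rescaled differences in population and in weight between the two sides of $\sigma$ are recorded by
\[
Z_\sigma:=\frac1{\sqrt M}\sum_\lambda\sigma_\lambda\bz(a_\lambda),\qquad\bz(x):=(x^2,x^{2p})^T.
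\]
Let $\Gamma:=\sE[\bz(a)\bz(a)^T]-\sE[a\bz(a)]\,\sE[a\bz(a)]^T$. This is the covariance matrix of $(\tilde a,\tilde a^{2p-1})$.

\begin{prop}\label{prop:count}
Let $n$ be any sequence with $n/M\to\infty$.
\begin{enumerate}
\item For measurable $F\geq0$, we have $\sE\sum_\sigma F(T_\sigma)\leq CK\int F$.
\item If $K\to\infty$, then for every $c>0$, weakly in $\sP$-probability,
\[
\frac1K\sum_\sigma e^{-cT_\sigma^2}\,\delta_{(T_\sigma,Z_\sigma)}\to e^{-ct^2}\dd t\otimes\cN(0,\Gamma).
\]
\item Let $F$ be a fixed Schwartz function. Uniformly over sets $B$ of at most two groups,
\[
\frac1K\sum_\sigma F(T_\sigma)\prod_{\lambda\in B}\sigma_\lambda=\mathcal R_B+
\begin{cases}
\int F+o(1),&B=\emptyset,\\
o(M^{-1/2}),&|B|=1,\\
-\frac{a_\lambda a_\nu}M\int F+o(M^{-1}),&B=\{\lambda,\nu\},\ \lambda\neq\nu,
\end{cases}
\]
where $\sE|\mathcal R_B|^2\leq C(e^{-cM}+1/K)$.
\end{enumerate}
\end{prop}

\begin{proof}
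Fix $y\in\IR^2$ and put $z:=\langle y,\bz\rangle$, $\omega_0:=1/a_+$, and
\[
b(x):=\max\Big\{\big|\sE e^{ixa}\big|,\ \big|\sE e^{ixa+2iz(a)/\sqrt M}\big|\Big\}.
\]
There is a constant $\rho<1$ such that, for large $M$,
\begin{equation}\label{eq:b}
b(x)\leq1-cx^2+\frac CM\quad(|x|\leq\omega_0),\qquad b(x)\leq\min\Big\{\rho,\frac C{|x|}\Big\}\quad(|x|>\omega_0).
\end{equation}
For the first bound, use $1-|\sE e^{iY}|^2=\sE[1-\cos(Y-Y')]$, where $Y'$ is an independent copy of $Y$, and $1-\cos t\geq t^2/4$ for $|t|\leq2$. The bound $C/|x|$ holds because $f$ and $fe^{2iz/\sqrt M}$ have uniformly bounded variation. The bound $\rho$ holds because $a$ has a density and the two expectations differ by $O(M^{-1/2})$.

By \eqref{eq:b} and Fourier inversion, the density of $\langle\sigma,\ba\rangle$ is at most $\int b^M\leq C/\sqrt M$. So the density of $T_\sigma$ is at most $C/\sqrt n$, which proves part 1.

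Now let $F$ be a Schwartz function, $\hat F(h):=\int F(t)e^{-iht}\dd t$, and $\varphi_\lambda:=\omega a_\lambda+z(a_\lambda)/\sqrt M$. Fourier inversion and summation over $\sigma$ give
\begin{equation}\label{eq:fourier}
\frac1K\sum_\sigma F(T_\sigma)e^{i\langle y,Z_\sigma\rangle}\prod_{\lambda\in B}\sigma_\lambda
=\sqrt{\frac M{2\pi}}\int\hat F\Big(\frac\omega L\Big)\prod_{\lambda\in B}(i\sin\varphi_\lambda)\prod_{\lambda\notin B}\cos\varphi_\lambda\dd\omega.
\end{equation}
Let $\mathcal R_B$ be the contribution of $|\omega|>\omega_0$.

\emph{Large frequencies.} Write $\varphi'_\lambda$ for the angle at a second frequency $\omega'$. Both $|\sE\cos\varphi_\lambda\cos\varphi'_\lambda|$ and $|\sE\sin\varphi_\lambda\sin\varphi'_\lambda|$ are at most $\frac12(b(\omega-\omega')+b(\omega+\omega'))$. Let $x,x'$ be the two numbers $\omega\pm\omega'$, labelled so that $|x|\leq|x'|$. Then $|x'|=|\omega|+|\omega'|$. By independence and the decay of $\hat F$,
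\[
\sE|\mathcal R_B|^2\leq\frac{CM}{2^M}\iint_{|x|\leq|x'|,\ |x'|>\omega_0}\frac{\big(b(x)+b(x')\big)^M}{(1+|x'|/L)^2}\dd x\dd x'.
\]
The region $|x'|\leq M$ contributes at most $4M^2(1+\rho)^M$ to the integral. Elsewhere, $b(x')\leq C/\max\{M,|x|\}$. Integrating first over $x'$ and using \eqref{eq:b}, we bound the remaining contribution by
\[
CL\Bigg(\int_{|x|\leq\omega_0}e^{C-cMx^2}\dd x+2M\Big(\rho+\frac CM\Big)^M+\int_{|x|>M}\Big(\frac C{|x|}\Big)^M\dd x\Bigg)\leq\frac{CL}{\sqrt M}.
\]
Since $L\sqrt M=\sqrt n$, we obtain $\sE|\mathcal R_B|^2\leq C(e^{-cM}+1/K)$.

\emph{Small frequencies.} For $|\omega|\leq\omega_0$, we have $|\varphi_\lambda|\leq1+o(1)$ and hence $0<\cos\varphi_\lambda\leq e^{-\varphi_\lambda^2/2}$. After the substitution $\omega=x/\sqrt M$, this part of \eqref{eq:fourier} reads
\[
\frac1{\sqrt{2\pi}}\int_{|x|\leq\omega_0\sqrt M}\hat F\Big(\frac x{\sqrt n}\Big)\prod_{\lambda\in B}(i\tan\varphi_\lambda)\prod_{\lambda=1}^M\cos\varphi_\lambda\dd x.
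\]
The last product is at most $Ce^{-cx^2}$. By the law of large numbers, it almost surely converges for all $x$ to $\exp(-\frac12\sE(xa+z(a))^2)$.

For $B=\emptyset$, dominated convergence gives the limit $\hat F(0)e^{-\langle y,\Gamma y\rangle/2}$. Taking $F(t)=e^{-ct^2+iht}$ shows that the Fourier transforms of the measures in part 2 converge pointwise in probability, which proves part 2.

For $y=0$, we have $\sqrt M\tan\varphi_\lambda=xa_\lambda+O(|x|^3/M)$ uniformly in $\lambda$. Part 3 follows by dominated convergence, because the standard normal law has mean $0$ and variance $1$.
\end{proof}

\subsection{The Best Balanced Coalitions}

The numbers $E_\sigma:=KT_\sigma=2^M\langle\sigma,\ba\rangle/\sqrt{2\pi M}$ do not depend on $n$.

\begin{prop}\label{prop:poisson}
List the coalitions with $E_\sigma>0$ by increasing $E_\sigma$. For every $k$, the first $k$ pairs $(E_\sigma,Z_\sigma)$ converge jointly in distribution to $(\Pi_j,Z^j)_{j\leq k}$. Here the $Z^j$ have law $\cN(0,\Gamma)$ and are independent of each other and of the Poisson process.
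\end{prop}

Without the marks $Z_\sigma$, this is due to \cite{BCP} and \cite[Theorem 2.2]{BCMN}. We deduce the marked version from Proposition \ref{prop:count} by perturbing the sizes. The idea that independent displacements produce a Poisson process goes back to Dobrushin \cite{Dob}. Biskup and Louidor \cite{BL} use a related argument for extremes of the Gaussian free field, and pair estimates like the one in Step 3 appear in \cite{GK}.

\begin{proof}
Let $\psi\geq0$ be a bounded Lipschitz function on $[0,\infty)\times\IR^2$ which vanishes when its first argument exceeds some $\ell$. It suffices to prove the convergence of Laplace functionals
\begin{equation}\label{eq:laplace}
\sE\exp\Big(-\sum_{E_\sigma>0}\psi(E_\sigma,Z_\sigma)\Big)\to\exp\Big(-\int(1-e^{-\psi})\dd\mu\Big),\qquad\mu:=\mathrm dx\otimes\cN(0,\Gamma).
\end{equation}

\emph{Step 1: perturbation.} Let $R:=\ln M$, let $\zeta$ be an independent standard Gaussian vector in $\IR^M$, and put $\ba':=\ba+\sqrt{2\pi}\,R\,2^{-M}\zeta$. Since $\int|f(x+\delta)-f(x)|\dd x\leq C|\delta|$, the laws of $\ba$ and $\ba'$ differ by at most $CMR\,2^{-M}$ in total variation. We may thus prove \eqref{eq:laplace} for the quantities $E'_\sigma,Z'_\sigma$ built from $\ba'$, after extending $\bz$ from $[a_-,a_+]$ to a Lipschitz function on $\IR$. We have
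\[
E'_\sigma=E_\sigma+RG_\sigma,\qquad G_\sigma:=\langle\sigma,\zeta\rangle/\sqrt M,\qquad\max_\sigma|Z'_\sigma-Z_\sigma|\to0.
\]

\emph{Step 2: intensity.} Given $\ba$, the density of $E'_\sigma$ at $x$ is $R^{-1}\phi(x/R-E_\sigma/R)$, where $\phi$ is the standard normal density. For $x\in[0,\ell]$, we have $\phi(x/R-t)=\phi(t)+O(R^{-1}e^{-t^2/4})$. Apply part 2 of Proposition \ref{prop:count} with $n$ chosen so that $K=R$, and hence $T_\sigma=E_\sigma/R$. It shows that the conditional intensity of the points $(E'_\sigma,Z_\sigma)$ on $[0,\ell]\times\IR^2$ converges weakly to $\mu$. It also shows that the coalitions outside
\[
\mathcal A:=\{\sigma:|E_\sigma|\leq R^2\}
\]
contribute $o(1)$ to this intensity. In particular, the number of points is tight. We may therefore replace $Z'_\sigma$ by $Z_\sigma$ and restrict the sum to $\mathcal A$. The same proposition with $K=R^2$ shows that $|\mathcal A|\leq3R^2$ with probability tending to one.

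\emph{Step 3: independence.} Let $\sigma\neq\pm\sigma'$. The sums of $\sigma_\lambda a_\lambda$ over $\{\lambda:\sigma_\lambda=\sigma'_\lambda\}$ and over its complement are independent, with densities bounded by $\sup f$. If $\sigma,\sigma'\in\mathcal A$, both sums are at most $\sqrt{2\pi M}R^22^{-M}$ in absolute value. Hence $\sP(\sigma,\sigma'\in\mathcal A)\leq CMR^44^{-M}$. By Hoeffding's inequality, at most $2\cdot4^Me^{-M^{1/3}/2}$ pairs satisfy $|\langle\sigma,\sigma'\rangle|>M^{2/3}$. With probability tending to one, $\mathcal A$ therefore contains no such pair with $\sigma\neq\pm\sigma'$.

Choose one representative of each pair $\pm\sigma$ in $\mathcal A$. Given $\ba$, the covariance matrix of the corresponding $G_\sigma$ is then within $3R^2M^{-1/3}$ of the identity in Frobenius norm. By Pinsker's inequality, their joint law is within $o(1)$ in total variation of that of independent standard Gaussians.

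\emph{Step 4: conclusion.} With independent $G_\sigma$, each pair $\pm\sigma$ independently contributes one point with $E'>0$. This point has $E'\leq\ell$ with probability at most $\ell/R$. The conditional Laplace functional is thus a product $\prod_i(1-p_i)$ with $\max_ip_i\leq\ell/R$. By Step 2, $\sum_ip_i\to\int(1-e^{-\psi})\dd\mu$. Bounded convergence now gives \eqref{eq:laplace}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:coal}}\label{app:coal}

Let $K\to\infty$. Part 1 of Lemma \ref{lem:reduce} and part 2 of Proposition \ref{prop:count} give
\begin{equation}\label{eq:fluid}
\sum_\sigma q_0(\sigma)\approx\sqrt{2\pi}\,sK,\qquad\IP\big((d_\chi,Z_\chi)\in\cdot\,\big)\to\cN(0,s^2)\otimes\cN(0,\Gamma).
\end{equation}
They also give $\min_\sigma|T_\sigma|\to0$ and hence $\max_\sigma q_0(\sigma)\to1$. Part 3 of Proposition \ref{prop:count}, with $F=g$ and $B=\{1,2\}$, yields $\IE(\chi_1\chi_2)\to0$. This proves part 1.

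If $K$ is bounded, then $\max_\sigma|Kd_\sigma-E_\sigma|\to0$ by \eqref{eq:round}. The $\Pi_j$ are positive and distinct. So, for fixed $k$ and with probability tending to one, $\sigma^1,\ldots,\sigma^k$ are the first $k$ coalitions in Proposition \ref{prop:poisson}. Moreover, the bound $q_0(\sigma)\leq Ce^{-cT_\sigma^2}$ and part 1 of Proposition \ref{prop:count} imply
\begin{equation}\label{eq:tail}
\sE\sum_{|E_\sigma|>\ell}q_0(\sigma)\leq CKe^{-c\ell^2/K^2},\qquad\sE\,\#\{\sigma:|E_\sigma|\leq\ell\}\leq C\ell.
\end{equation}

If $K\to K_\infty\in(0,\infty)$, then $q_0(\sigma^j)=g(E_{\sigma^j}/K_\infty)+o(1)$ for each $j$. By \eqref{eq:tail}, the terms with large $j$ are negligible in the normalising sum. This proves part 2.

Let $K\to0$. For fixed $j$, we have $T_{\sigma^j}\to\infty$ and $T_{\sigma^j}/\sqrt N=O(2^{-M})$. Part 2 of Lemma \ref{lem:reduce} gives
\[
K^2\ln q_0(\sigma^j)=-\frac{E_{\sigma^j}^2}{2s^2}+o(1).
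\]
By \eqref{eq:tail} and Markov's inequality, the terms with $|E_\sigma|>\ell$ add up to at most $e^{-c\ell^2/K^2}$ with probability tending to one. The number of other terms is tight. Since $\ell$ is arbitrary and $E_{\sigma^2}$ is tight, we conclude that
\[
K^2\ln\sum_{j\geq k}q_0(\sigma^j)=-\frac{E_{\sigma^k}^2}{2s^2}+o(1),\qquad k=1,2.
\]
Subtracting these two relations proves part 3.\qed

\subsection{Proof of Theorems \ref{thm:weights} and \ref{thm:frozen}}\label{app:weights}

Put $Q(x):=\IE\langle x,\chi\rangle^2$. Orthogonal projection of $S$ onto the linear functions of $\chi$, and onto all functions of $\chi$, gives
\begin{equation}\label{eq:pyth}
\Delta(w)-\Delta_{\min}=Q(w-\hat w)\leq\IE\big(\IE(S\mid\chi)-\langle w,\chi\rangle\big)^2.
\end{equation}
Let $\mathbf d:=(\sqrt{N_\lambda/M})_\lambda$, so that $\langle\mathbf d,\sigma\rangle=d_\sigma$. Since $\langle\mathbf d,\ba\rangle>0$, every vector in $\IR^M$ can be written uniquely as $\tau\mathbf d+y$ with $y\perp\ba$.

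\begin{lem}\label{lem:Q}
If $K/M^2\to\infty$, then uniformly in $\tau\in\IR$ and $y\perp\ba$,
\[
Q(\tau\mathbf d+y)=(1+o(1))\big(s^2\tau^2+|y|^2\big).
\]
\end{lem}

\begin{proof}
Let $F(t)=e^{-ct^2}$ for any fixed $c>0$. We apply part 3 of Proposition \ref{prop:count} to $F$, $tF$, and $t^2F$. In each case,
\[
\sE\sum_{|B|\leq2}|\mathcal R_B|^2\leq CM^2(e^{-cM}+1/K)\to0.
\]
Bounding the off-diagonal errors by their Frobenius norm, we find
\[
\frac1K\sum_\sigma F(T_\sigma)\,\sigma\sigma^T=\Big(\mathbf I-\frac{\ba\ba^T}M\Big)\int F+o(1),\qquad\frac1K\sum_\sigma T_\sigma F(T_\sigma)\,\sigma=o(1),
\]
in operator norm and Euclidean norm, respectively. For $y\perp\ba$, it follows that
\[
\frac1K\sum_\sigma F(T_\sigma)\big(\tau T_\sigma+\langle y,\sigma\rangle\big)^2=\tau^2\int t^2F+|y|^2\int F+o(\tau^2+|y|^2).
\]
By \eqref{eq:round} and the triangle inequality, the same holds with $\tau d_\sigma$ in place of $\tau T_\sigma$. We use this once for $F=g$ and once for the error term in part 1 of Lemma \ref{lem:reduce}. Division by $K^{-1}\sum_\sigma q_0(\sigma)\approx\int g$ proves the lemma.
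\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
By \eqref{eq:S}, Lemma \ref{lem:reduce}, and Proposition \ref{prop:count},
\[
\frac{\Delta(w(\theta))}N=\frac{\sum_\sigma q_2(\sigma)}{\sum_\sigma q_0(\sigma)}\to v(1-\theta r^2)=D(\theta).
\]
By \eqref{eq:pyth},
\[
\frac{Q(w(\theta)-\hat w)}N\leq\frac{\sum_\sigma q_1(\sigma)^2/q_0(\sigma)}{\sum_\sigma q_0(\sigma)}.
\]
For fixed $\ell$, the ratio $q_1/q_0$ tends to zero uniformly on $\{|T_\sigma|\leq\ell\}$. For the other coalitions we use $q_1^2/q_0\leq q_2\leq Ce^{-cT_\sigma^2}$. By part 1 of Proposition \ref{prop:count}, their sum has $\sP$-expectation at most $CKe^{-c\ell^2}$. In view of \eqref{eq:fluid}, letting $\ell\to\infty$ shows that
\begin{equation}\label{eq:close}
Q(w(\theta)-\hat w)=o(N),\qquad\Delta_{\min}\approx D(\theta)N.
\end{equation}

Suppose $\Delta(w)\approx\Delta_{\min}$, and write $w-w(\theta)=\tau\mathbf d+y$ with $y\perp\ba$. By \eqref{eq:pyth} and \eqref{eq:close}, $Q(w-w(\theta))=o(N)$. Lemma \ref{lem:Q} gives $|\tau|+|y|=o(\sqrt N)$. Since $N\leq CnM$ and $M=o(n)$,
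\[
\max_\lambda|w_\lambda-w_\lambda(\theta)|\leq C|\tau|\sqrt{n/M}+|y|=o(n).
\]
This proves part 1.

Next, $w(t)-w(\theta)=-m(t-\theta)r_M\sqrt N\,\mathbf d$, and $m^2s^2=v/\theta$. Thus \eqref{eq:pyth}, \eqref{eq:close}, and Lemma \ref{lem:Q} give
\begin{equation}\label{eq:expand}
\Delta(w(t)+y)=D(t)N+|y|^2+o(N)
\end{equation}
whenever $t=O(1)$, $y\perp\ba$, and $|y|=O(\sqrt N)$. The case $y=0$ is part 2.

For part 3, write $w^+=w(t)+y$ with $y\perp\ba$. Since $w(0)$ is non-negative, $\Delta(w^+)=O(N)$. Lemma \ref{lem:Q} then gives $t=O(1)$ and $|y|=O(\sqrt N)=o(n)$. Let $t_0:=\min_\lambda\sqrt{N_\lambda}/\eta$, which converges to $a_-/r$. The smallest group has non-negative weight, so $t\leq a_-/r+o(1)$. The vector $w(\min\{\theta,t_0\})$ is non-negative, so \eqref{eq:expand} implies
\[
D(t)+|y|^2/N\leq D(\theta_+)+o(1).
\]
As $\theta_+$ is the unique minimiser of $D$ on $(-\infty,a_-/r]$, we conclude that $t\to\theta_+$ and $|y|^2=o(N)$. Both claims of part 3 follow.
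\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frozen}]
The assumption says that $MK^2\to0$. Since $\ln N\leq C(M+\ln(1/K))$, we have $K^2\ln N\to0$. By part 3 of Theorem \ref{thm:coal}, $\IP(\chi\neq\pm\sigma^1)\leq N^{-6}$ with probability tending to one. For $w$ as in the statement, $\IE(S\mid\chi)-\langle w,\chi\rangle$ vanishes at $\chi=\pm\sigma^1$ and is at most $(M+1)N\leq N^2$ in absolute value. The claim follows from \eqref{eq:pyth}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:paradox}}\label{app:paradox}

By passing to subsequences, we may assume that $K$ converges in $[0,\infty]$. We claim that $(\sgn d_\chi,Z_\chi)$, with the sizes averaged out, converges in distribution to a fair sign and an independent $\cN(0,\Gamma)$ vector.

If $K\to\infty$, this follows from \eqref{eq:fluid}, even conditionally on the sizes. If $K$ is bounded, then $\chi$ equals $\sigma^j$ or $-\sigma^j$ with equal probabilities. By Section \ref{app:coal}, the index $j$ is tight, and for each fixed $j$ we have $d_{\sigma^j}>0$ with probability tending to one. The probabilities $\IP(\chi=\pm\sigma^j)$ converge, jointly with the marks $Z_{\sigma^j}$, to functions of the Poisson points alone. By Proposition \ref{prop:poisson}, the limiting marks are independent of these points and have the symmetric law $\cN(0,\Gamma)$. This proves the claim.

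We next show that the fluctuations within the groups do not affect the referendum. For $\delta>0$, part 3 of Lemma \ref{lem:reduce} gives
\[
\IP\big(|V_\chi|>\delta\sqrt n\big)\leq\frac{C\sum_\sigma\IP_0(|V_\sigma|>\delta\sqrt n)}{\max_\sigma q_0(\sigma)}\leq C\,2^M\exp\Big(-c\delta^2n+C\min_\sigma T_\sigma^2\Big).
\]
This tends to zero, because $M=o(n)$ and $\min_\sigma T_\sigma^2=O(n4^{-M})$ by Proposition \ref{prop:poisson}. From \eqref{eq:S} and $N_\lambda/n=a_\lambda^2+O(1/n)$, we obtain, in probability,
\[
\Bigg(\frac S{mn\sqrt M},\ \frac1{n^p\sqrt M}\sum_\lambda N_\lambda^p\chi_\lambda\Bigg)^T-Z_\chi\to0.
\]

For $p\neq1/2$, both coordinates of the limit $\cN(0,\Gamma)$ have positive variance, and their correlation is $\varrho_p$. Two such Gaussian variables have opposite signs with probability $\frac1\pi\arccos\varrho_p$. For $p=1/2$, the council's margin is exactly $\sqrt M\,d_\chi$. Its sign is asymptotically fair and independent of $Z_\chi$, so the limit is $1/2$. When $K\to\infty$, these arguments apply conditionally on the sizes.

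Finally, $x^{2p-1}$ is strictly decreasing for $p<1/2$ and strictly increasing for $p>1/2$. Hence $\varrho_p$ has the sign of $2p-1$. Clearly, $\varrho_1=1$.\qed

\end{document}
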